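\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\PT}{\mathcal{P}_{\mathcal{T}}}
\newcommand{\PN}{\mathcal{P}_{\mathcal{T}^{\perp}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Xs}{X^{\star}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Matrix Completion from Arbitrary Sampling Patterns\\ with Weak Prior Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that in exact matrix completion a weak prior can take the place of random sampling. The matrix and the sampling pattern are both chosen in the worst case. The prior is one factor of the matrix, with Gaussian noise of standard deviation $\tau$ in every entry. Let $s$ be the smallest singular value of the sampling operator on the tangent space. When the rank and a local condition number are bounded and $\tau\lesssim s/\log n$, we construct in polynomial time a correlation term with which the program of Zhang, Cui and Liu recovers the matrix exactly. Such a prior can be almost orthogonal to the truth. The noise level is optimal up to a factor $\sqrt{\log n}$, and we determine it up to a constant when $s$ is small. For $\tau\gtrsim s$, the randomized exponential time hypothesis rules out polynomial-time recovery even if the completion is unique. We also prove that the program works on arbitrary patterns without any preprocessing, at every rank, when the prior is more accurate.
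\end{abstract}

\section{Introduction}

A basic task in signal processing and machine learning is to recover a matrix $\Xs\in\R^{n\times n}$ of rank $r$ from its entries on a set $\Omega$. Write $Y=\PO(\Xs)$, where $\PO$ sets the entries outside $\Omega$ to zero. The standard procedure \cite{CR} is
\begin{equation}\label{eq:nn}
\min_X \norm{X}_*\quad\text{s.t.}\quad \PO(X)=Y .
\end{equation}
Often one also has features of the rows, or an earlier estimate of the matrix. Zhang, Cui and Liu \cite{ZCL} proposed to encode such knowledge in a matrix $\Phi$ and to solve
\begin{equation}\label{eq:mc}
\min_X \norm{X}_*-\lambda\ip{\Phi}{X}\quad\text{s.t.}\quad \PO(X)=Y .
\end{equation}
They proved that with a very accurate prior, $O(rn\log n)$ random entries suffice for an incoherent matrix, in place of $O(rn\log^2n)$. They left open how $\Phi$ should be built from the available information.

The rate $O(rn\log n)$ has since been proved for \eqref{eq:nn} with no prior at all \cite{Yan}; see also \cite{Har}. This reopens the question of what a prior is good for. The applications that motivate \cite{ZCL} suggest where to look, because in each of them the pattern tends to depend on the matrix.
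\begin{itemize}
\item \textbf{Collaborative filtering.} Users choose what to rate, and they choose according to the preferences that we want to learn.
\item \textbf{Sensor network localization.} Only short distances are measured, so most entries have no chance of being seen.
\item \textbf{Semi-supervised clustering.} The labeled pairs are often selected by someone who has looked at the items.
\end{itemize}
For general patterns matrix completion is NP-hard \cite{Pee}, and there is evidence that incoherence does not help \cite{HMRW}.

In this paper we show that a prior removes this obstacle, and we find how much noise it may contain. Let $\Xs=AB^T$ with $A,B\in\R^{n\times r}$, and let $\Omega$ be any set, possibly chosen with full knowledge of $\Xs$. Besides $Y$ we are given
\begin{equation}\label{eq:prior}
F=A+\tau G,
\end{equation}
where $G$ is standard Gaussian, that is, it has independent $N(0,1)$ entries. Nothing else in the input is random. Let $s$ be the smallest singular value of $\PO$ on the tangent space at $\Xs$, and let $d$ be the largest number of observations in a row or column. Our results are as follows.
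\begin{itemize}
\item Suppose that the rank and a local condition number are bounded. If $\tau\lesssim s/\log n$, then a matrix $\Phi$ for which \eqref{eq:mc} is exact can be computed in polynomial time (Theorem~\ref{thm:main}). When $s^2\asymp d/n$, the correlation between $F$ and $A$ can be as small as $O(\log n/\sqrt d)$.
\item For $\tau\gtrsim s/\sqrt{\log n}$ recovery can be impossible. For $\tau\gtrsim s$ it is computationally hard even when the completion is unique (Theorem~\ref{thm:lower}).
\item If both singular vector matrices are known with noise $\tau\lesssim s/\sqrt{d+\log n}$, then their product is already a valid $\Phi$. This holds for every matrix, every rank and every pattern (Theorem~\ref{thm:oneshot}).
\end{itemize}

\begin{table}[t]
\caption{Guarantees for matrix completion with and without prior information.}
\label{tab}
\centering
\begin{tabular}{llll}
\toprule
Reference & Sampling pattern & Prior & Recovery\\
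\midrule
\cite{Yan} & uniformly random & none & exact\\
\cite{EYW,ZCL} & random, probabilities bounded below & gain at small angles & exact\\
\cite{YM} & uniformly random & inexact subspaces & up to the error of the prior\\
\cite{BJ} & fixed, large spectral gap & none & exact\\
\cite{LLYW} & fixed, requires $d>3n/4$ & none & exact\\
Theorem~\ref{thm:main} & worst case, subject to conditioning & Gaussian error, angle may tend to $\pi/2$ & exact\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

Prior subspaces have been used to restrict the search space \cite{XJZ}, to weight the nuclear norm \cite{CBSW,EYW}, and to add a correlation term \cite{ZCL}. Inexact features are treated in \cite{CHD,YM}. All of these analyses of completion assume random sampling.

For fixed patterns, injectivity on the tangent space is the usual test for local uniqueness \cite{SC,KTT}. It gives neither global uniqueness nor an algorithm. Guarantees for \eqref{eq:nn} need more, such as spectral conditions on the sampling graph \cite{BJ,LMSH}. Liu et al. \cite{LLYW} work with the same row and column submatrices as our Definition~\ref{def:reg}. Their exact recovery theorem requires the parameter $g$ of that definition, computed for orthonormal factors, to exceed $3/4$. Here $g$ may be of order $1/n$. Other works bound a weighted error \cite{FNPPW}, let an adversary add entries to a random pattern \cite{CG}, or treat data-dependent missingness under further structural assumptions \cite{BC,ADSS}. Table~\ref{tab} gives a comparison.

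The closest results in spirit concern noisy predictions for Max-Cut and other constraint satisfaction problems \cite{CDGLP,GMM}. There, weak independent hints about a discrete solution improve the approximation ratio.

Several ingredients of our algorithm are borrowed. Regression with instruments is the classical remedy for noisy regressors \cite{Ful}. Correcting an estimate against tests built from the estimate itself is the idea of multicalibration \cite{HKRR}. Splitting a Gaussian observation into independent copies is standard; see, e.g., \cite{BBH}. Completing most rows and then repairing the rest appears in \cite{KLLST} for random sampling. The last stage is a constrained form of Newton's chord method. Our contribution is a family of tests that makes progress on every pattern, and an analysis that uses no expansion.

\subsection{Organization}
Section~\ref{sec:pre} fixes notation and quotes the tools that we use. Section~\ref{sec:main} states the main theorem and its converse. Section~\ref{sec:case} treats subspace priors, and Section~\ref{sec:con} lists what remains open. All proofs are in the Appendices.

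\section{Preliminaries}\label{sec:pre}

We assume $n\ge2$. The norm $\norm{\cdot}$ is the spectral norm of a matrix or the Euclidean norm of a vector, and $M^\dagger$ is the pseudoinverse. The letters $c,C$ denote positive absolute constants, and $f\lesssim f'$ means $f\le Cf'$. The rows of $A$ and $B$ are $a_i^T$ and $b_j^T$.

\subsection{Convex Geometry}
Let $\Xs=U\Sigma V^T$ be a compact SVD. The coherence of $\Xs$ is
$\mu=\frac nr\max_{i}\max\{\norm{U^Te_i}^2,\norm{V^Te_i}^2\}$. The tangent space at $\Xs$ is
\[
\mathcal T=\{PB^T+AQ^T: P,Q\in\R^{n\times r}\},
\]
and $\PN(Z)=(I-UU^T)Z(I-VV^T)$. The formula for the subdifferential of the nuclear norm (see \cite{CR}) gives, for every $Z$,
\begin{equation}\label{eq:subgrad}
\norm{\Xs+Z}_*\ge\norm{\Xs}_*+\ip{UV^T}{Z}+\norm{\PN(Z)}_* .
\end{equation}

\subsection{Two Useful Definitions}

\begin{definition}[Margin]
The margin of $(\Xs,\Omega)$ is $\min\{\norm{\PO(Z)}_F: Z\in\mathcal T,\ \norm{Z}_F=1\}$.
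\end{definition}

The reciprocal of the margin is the factor by which least squares can amplify noise when $\mathcal T$ is known. Throughout, $s>0$ is a lower bound for the margin.

Let $D_i$ be the coordinate projection onto $\{j:(i,j)\in\Omega\}$, and let $E_j$ be the coordinate projection onto $\{i:(i,j)\in\Omega\}$. Then row $i$ of $\PO(\Xs)$ is $D_iBa_i$, and column $j$ is $E_jAb_j$.

\begin{definition}[Local condition number]\label{def:reg}
The instance $(A,B,\Omega)$ is $(g,\chi)$-regular if the $r$ singular values of $A$ and of $B$ lie in $[1,\sqrt\chi]$, and those of every $E_jA$ and every $D_iB$ lie in $[\sqrt g,\sqrt{\chi g}]$.
\end{definition}

Thus $\chi$ controls the regression of a single row or column on the opposite factor. The lower bound $1$ fixes the units of $F$ and $Y$. Regularity does not even force the sampling graph to be connected, and $s^2$ can be far smaller than $g$.

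Applying the margin to $e_ix^TV^T$ and $Uxe_j^T$ gives $V^TD_iV\succeq s^2I$ and $U^TE_jU\succeq s^2I$. Summing the first inequality over $i$ gives
\begin{equation}\label{eq:sd}
s^2\le d/n .
\end{equation}
Suppose that the nonzero singular values of $\Xs$ lie in $[1,\kappa]$, and take $A=U$, $B=V\Sigma$. The instance is then regular with $g=s^2$ and $\chi=\kappa^2\mu r\,d/(ns^2)$. In particular, $\chi$ is bounded if $r,\mu,\kappa$ are bounded and \eqref{eq:sd} is tight up to a constant.

\subsection{Related Results}

\begin{proposition}\label{prop:gauss}
(i) \cite{DS} A standard Gaussian $p\times q$ matrix has norm at most $\sqrt p+\sqrt q+t$, except with probability $e^{-t^2/2}$.

(ii) \cite{BvH} If $\Gamma$ is a standard Gaussian $n\times n$ matrix, then $\norm{\PO(\Gamma)}\le C\sqrt{d+\log n}$, except with probability $n^{-12}$.

(iii) \cite{And} If centered Gaussian vectors $x,x'$ satisfy $\mathrm{Cov}(x)\preceq\mathrm{Cov}(x')$, then $\Pr(x\in\mathcal K)\ge\Pr(x'\in\mathcal K)$ for every closed symmetric convex set $\mathcal K$.
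\end{proposition}

\begin{proposition}[Matrix Chernoff bound \cite{Tro}]\label{prop:chernoff}
Let $S$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $R$, with $m_1I\preceq\mathbb E S\preceq m_2I$. Then $\frac12m_1I\preceq S\preceq2m_2I$, except with probability $2De^{-m_1/(8R)}$.
\end{proposition}

The randomized exponential time hypothesis (rETH) says that, for some $c>0$, no randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$. The isolation lemma of \cite{CIKP}, followed by the sparsification lemma of \cite{IPZ}, gives the following form.

\begin{proposition}[\cite{CIKP,IPZ}]\label{prop:eth}
Under rETH there is $c_0>0$ such that no randomized algorithm finds, in time $O(2^{c_0M})$ and with probability at least $1/2$, the solution of every uniquely satisfiable 3-CNF formula with $M$ clauses.
\end{proposition}

\section{Performance Guarantees}\label{sec:main}

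Our algorithm receives $\Omega$, $Y$, $F$ and the numbers $\tau,g,\chi,s$. As is customary, we count an SVD or the exact solution of an explicit convex program as a polynomial-time step, and we do not track bit complexity.

\begin{theorem}\label{thm:main}
There are an absolute constant $c>0$ and a randomized algorithm with the following property. Let $(A,B,\Omega)$ be any $(g,\chi)$-regular instance with $\chi\le n$ and margin at least $s$. Let $F$ be given by \eqref{eq:prior}, where
\begin{equation}\label{eq:tau}
\tau\le\tau_*:=c\,\min\left\{\frac{s}{(r\chi)^{3/2}\sqrt{\log n}},\ \frac{\sqrt g}{(r\chi)^{5/2}\log n}\right\}.
\end{equation}
Then, with probability at least $1-n^{-10}$, the algorithm outputs a matrix $\Phi$ such that $\Xs$ is the unique solution of \eqref{eq:mc} with $\lambda=1$. It uses polynomially many linear algebra operations and $O(\chi\log^2n+\log(1/s))$ convex programs of polynomial size.
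\end{theorem}

Applying the margin to $e_ix^TB^T$ shows that $s^2\le\chi g$. Hence $\tau\le c's/((r\chi)^3\log n)$ is sufficient, for an absolute constant $c'$.

\begin{remark}[Weak prior information]
Let $A=U$ and define $\theta$ by $\tan\theta=\tau\sqrt n$. For bounded rank and small $\tau$, this is asymptotically the angle between the column spaces of $F$ and $\Xs$. If $r,\chi$ are bounded and $s^2\asymp d/n$, then \eqref{eq:tau} reads
\[
\tan\theta\lesssim\sqrt d/\log n .
\]
So every fixed angle below $\pi/2$ is allowed once $d\gg\log^2n$. No prior on $B$ is needed, and $\Xs$ need not be the only completion of rank $r$.
\end{remark}

\begin{remark}[Choice of $\Phi$]
One cannot regress column $j$ on $F$, because the noise in $E_jF$ may be much larger than the signal. On a fixed subspace of dimension $r+1$, however, the noise is only $O(\tau\sqrt{r\log n})$. The key observation is that, for any guess $Z$ of $A$, the unknown vector
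\[
E_j(Z-A)b_j=E_jZb_j-Ye_j
\]
lies in a known subspace of this dimension, namely the span of $Ye_j$ and the columns of $E_jZ$. We compare $Z$ with the prior only on these subspaces, and move to the nearest guess that passes all the comparisons. The error then shrinks geometrically on every regular pattern. After a repair stage and a refinement stage, $\Phi$ is the polar factor of the resulting estimate of $\Xs$.
\end{remark}

The same algorithm tolerates noise in the observed entries.

\begin{corollary}\label{cor:noise}
In Theorem~\ref{thm:main}, let $Y=\PO(\Xs)+W$, where $W$ is a fixed matrix supported on $\Omega$ whose rows and columns have norm at most $\tau_*\sqrt{g/d}$. With probability at least $1-n^{-10}$, the iterates $X_t$ of the refinement stage satisfy
\begin{equation}\label{eq:noise}
\norm{X_t-\Xs}_F\le3\sqrt\chi\,\bigl(2^{-t}+4\norm{W}_F/s\bigr)\qquad\text{for all }t\ge0 .
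\end{equation}
\end{corollary}

Up to the factor $12\sqrt\chi$, this is the bound for least squares with $\mathcal T$ known. We next show that the margin is the correct scale for $\tau$.

\begin{theorem}\label{thm:lower}
There are positive absolute constants $K_0,\chi_0,c_1$ with the following property. For integers $N\ge2$, $h\ge1$ and for $\delta\in(0,1]$, put
\[
n=K_0Nh,\qquad g=c_1/N,\qquad s=c_1\delta/\sqrt N .
\]
Let $\mathcal I$ be the class of $(g,\chi_0)$-regular instances of rank $6$ with margin at least $s$, $\mu\le\chi_0$ and $d\le\chi_0h$. Suppose that both $A+\tau G$ and $B+\tau G'$ are given, with $G,G'$ independent and standard Gaussian.

(a) If $\tau\ge5s/(c_1\sqrt{\log N})$, then every estimator recovers $\Xs$ with probability at most $e^{-\sqrt N/4}$ on some instance in $\mathcal I$.

(b) Under rETH there are constants $C_2,c_2>0$ for which the following holds. Let $h,\delta,\tau$ be polynomial-time computable rational functions of $N$, with $h,1/\delta\le N^{O(1)}$ and $\tau\ge C_2s$. Then no algorithm with running time $O(2^{c_2N})$ recovers $\Xs$ with probability at least $1/2$ on all instances in $\mathcal I$ that have only one completion of rank at most $6$.
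\end{theorem}

In part (b), ``rational'' refers to the values, and the priors are given to polynomially many bits.

\begin{remark}[Optimality]
Let $h\le N^{O(1)}$ and let $N$ be large, so that $\log n\asymp\log N$. If $\delta\le1/\sqrt{\log N}$, then $\tau_*\asymp s/\sqrt{\log n}$ on $\mathcal I$. The critical noise level of this class is therefore of exact order $s/\sqrt{\log n}$, for efficient and unrestricted estimators alike. For larger $\delta$ the two bounds differ by $O(\sqrt{\log n})$. This is optimality over a class; particular instances can be easier.
\end{remark}

\begin{remark}[No prior information]\label{rem:none}
Part (b) applies in particular to algorithms that ignore the prior. With $\delta=1$, it shows that completion takes time exponential in $N\asymp n/h$ even for incoherent, uniquely completable instances with $s^2\asymp d/n$. Theorem~\ref{thm:main} solves the same instances in polynomial time.
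\end{remark}

\begin{remark}[Random and worst-case errors]
The proof of part (a) gives two instances with the same observations whose factors are at Frobenius distance $O(s)$. A worst-case error of that total size in the prior therefore prevents recovery. Theorem~\ref{thm:main} allows a random error of nearly that size in each entry.
\end{remark}

\section{Case Study: Prior Subspace Information}\label{sec:case}

We first return to Bernoulli sampling with unequal probabilities. In \cite{ZCL}, every probability must exceed a bound set by the leverage scores. Below, the probabilities are unknown, may depend on $\Xs$, and may vanish.

\begin{corollary}\label{cor:mnar}
Let $\Xs$ have coherence $\mu$ and nonzero singular values in $[1,\kappa]$. Observe each entry $(i,j)$ independently with probability $p\pi_{ij}$, where $\pi_{ij}\in[0,1]$ and
\[
\sum_{i,j}\pi_{ij}Z_{ij}^2\ge\gamma\norm{Z}_F^2\quad\text{for all }Z\in\mathcal T,
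\]
with $\gamma\ge4\kappa^2/n$. Let $A$ be any fixed orthonormal basis of the column space, let $F=A+\tau G$ be independent of the sampling, and put $\tan\theta=\tau\sqrt n$. If
\[
1\ge p\ge\frac{C}{\gamma n}\left[\mu r\log n+\left(\frac{r\kappa^2}{\gamma}\right)^5\tan^2\theta\,\log^2n\right],
\]
then the procedure of Theorem~\ref{thm:main} recovers $\Xs$ with probability at least $1-2n^{-10}$. It does not use the numbers $\pi_{ij}$.
\end{corollary}

Now suppose, as in \cite{ZCL}, that we have estimates of both singular vector matrices. If they are accurate enough, no preprocessing is needed.

\begin{theorem}\label{thm:oneshot}
Let $\Xs=U\Sigma V^T$ be any matrix and let $\Omega$ be any pattern with margin at least $s$. Let $F=U+\tau G$ and $H=V+\tau G'$, with $G,G'$ independent and standard Gaussian. If
\[
\tau\le\frac{c\,s}{\sqrt{d+\log n}},
\]
then with probability at least $1-n^{-10}$, $\Xs$ is the unique solution of \eqref{eq:mc} with $\lambda\Phi=FH^T$.
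\end{theorem}

The rank, the coherence and the singular values do not appear in this condition. If $s^2\asymp d/n$ and $d\ge\log n$, it allows a small constant angle. This covers the hard instances of Remark~\ref{rem:none} with $h\ge\log n$.

\begin{remark}[Choice of $\lambda$]
The proof uses that $FH^T$ is an unbiased estimate of $UV^T$. The columns of $F$ and $H$ have length close to $1/\cos\theta$. For normalized bases our choice therefore corresponds to $\lambda\approx1/\cos^2\theta$, which lies above the range $[0,1]$ considered for subspace priors in \cite{ZCL}.
\end{remark}

\section{Conclusion}\label{sec:con}

A weak noisy prior makes exact completion tractable on worst-case patterns, and the margin determines how noisy it may be. Three limitations remain. Our lower bounds have bounded $r$ and $\chi$, and we do not claim that the powers of $r\chi$ in \eqref{eq:tau} are optimal. Theorem~\ref{thm:main} needs Gaussian noise of known variance in order to split the prior. Finally, a factor $\sqrt{\log n}$ separates the two bounds when $s^2\asymp g$.

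\appendices

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:noise}}

We prove both statements together; in Theorem~\ref{thm:main}, $W=0$. Put
\[
k=2r\chi,\qquad L=\lceil4\chi\log(2048k^2)\rceil,\qquad J=\lceil2\log_2n\rceil,\qquad K=J(L+1).
\]
Fix an absolute constant $C_0$ with $\sqrt{r+1}+\sqrt r+\sqrt{60\log n}\le C_0\sqrt{r\log n}$, and set
\[
\eta_0=C_0\tau_*\sqrt{2r\log n},\qquad\eta=\sqrt K\,\eta_0 .
\]
Since $K\lesssim\chi\log k\,\log n$, we have $\eta\lesssim\tau_*k\log n$. If $c$ in \eqref{eq:tau} is small enough, then
\begin{equation}\label{eq:eta}
\eta_0\le\eta\le\frac{\sqrt g}{2000k^{3/2}},\qquad\eta_0\le\frac{s}{300k\sqrt\chi}.
\end{equation}

Every column contains an observation, so $I\preceq\sum_iD_i\preceq dI$. Multiplying by $B^T$ and $B$ and using regularity gives $1\le n\chi g$ and $ng\le d\chi$. In particular $g\ge n^{-2}$. Define the sizes
\[
\alpha_i=(\norm{a_i}^2+g/d)^{1/2},\qquad\beta_j=(\norm{b_j}^2+g/d)^{1/2},
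\]
which are used only in the analysis. They satisfy
\begin{equation}\label{eq:sizes}
\sum_i\alpha_i^2\le k,\qquad\sum_j\beta_j^2\le k,\qquad
\sum_{i:(i,j)\in\Omega}\alpha_i^2\le kg,\qquad\sum_{j:(i,j)\in\Omega}\beta_j^2\le kg .
\end{equation}
The assumption on $W$ implies
\begin{equation}\label{eq:W}
\norm{W^Te_i}\le\eta_0\alpha_i,\qquad\norm{We_j}\le\eta_0\beta_j .
\end{equation}

We need three lemmas. The first is a standard duality argument \cite{CR,ZCL}. The second is the main step and is proved in Appendix~\ref{app:coarse}.

\begin{lemma}\label{lem:opt}
Let the margin be at least $s>0$. Either of the following makes $\Xs$ the unique solution of \eqref{eq:mc}.

(i) $\norm{\lambda\Phi-UV^T}_F<s$.

(ii) Some $\Lambda$ supported on $\Omega$ has $\PT(\Lambda+\lambda\Phi)=UV^T$ and $\norm{\PN(\Lambda+\lambda\Phi)}<1$.
\end{lemma}

\begin{IEEEproof}
Let $Z\ne0$ and $\PO(Z)=0$. Then
\[
\norm{\PT Z}_F^2=\ip{\PT Z-\PO\PT Z}{Z}\le\sqrt{1-s^2}\,\norm{\PT Z}_F\norm{Z}_F,
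\]
so $\norm{\PN Z}_*\ge\norm{\PN Z}_F\ge s\norm{Z}_F$. By \eqref{eq:subgrad}, passing from $\Xs$ to $\Xs+Z$ increases the objective by at least $\ip{UV^T-\lambda\Phi}{Z}+\norm{\PN Z}_*$. Under (i) this is positive. Under (ii), since $\ip{\Lambda}{Z}=0$, it is at least $(1-\norm{\PN(\Lambda+\lambda\Phi)})\norm{\PN Z}_*>0$.
\end{IEEEproof}

\begin{lemma}\label{lem:coarse}
Let $\varepsilon=10\eta_0\sqrt{k/g}$. Using $JL$ convex programs, one can compute $\hat A,\hat B\in\R^{n\times r}$ such that, with probability at least $1-n^{-10}$,
\begin{equation}\label{eq:coarse}
\norm{\hat a_i-a_i}\le\varepsilon\alpha_i,\qquad\norm{\hat b_j-b_j}\le\varepsilon\beta_j\qquad\text{for all }i,j .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:refine}
From any $\hat A,\hat B$ satisfying \eqref{eq:coarse}, one can compute matrices $X_t$ of rank at most $r$ that satisfy \eqref{eq:noise}, using one convex program for each $t$.
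\end{lemma}

\begin{IEEEproof}
Put $\omega=\varepsilon\sqrt k$ and $\rho=3\omega\sqrt{\chi g}$. By \eqref{eq:eta},
\[
\omega\le\frac1{200\sqrt k},\qquad\rho\le\frac s{10}.
\]
By \eqref{eq:sizes}, $\norm{\hat A-A}_F\le\omega$ and $\norm{E_j(\hat A-A)}\le\omega\sqrt g$. The same bounds hold for $\hat B-B$, with $D_i$ in place of $E_j$.

1) \textbf{Choice of factors.} Let $S=\hat A^\dagger A=I+\hat A^\dagger(A-\hat A)$. Both $S$ and $S^{-1}$ are within $2\omega$ of $I$ in spectral norm. Put $A^\circ=AS^{-1}$ and $B^\circ=BS^T$. Then $A^\circ B^{\circ T}=\Xs$ and $\hat A^T(A^\circ-\hat A)=0$. Moreover,
\[
\norm{A^\circ-\hat A}_F\le2\omega\sqrt k+\omega\le\tfrac3{200},\qquad
\norm{E_j(A^\circ-\hat A)}\le2\omega\sqrt{\chi g}+\omega\sqrt g\le\rho,
\]
and likewise for $B^\circ-\hat B$. Hence $x^\circ=(A^\circ-\hat A,\,B^\circ-\hat B)$ lies in the compact convex set
\[
\mathcal B=\{(P,Q):\hat A^TP=0,\ \norm{E_jP}\le\rho\text{ and }\norm{D_iQ}\le\rho\text{ for all }i,j\}.
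\]
For $x=(P,Q)$ write $|x|^2=\norm{P}_F^2+\norm{Q}_F^2$, and define
\[
\mathcal Jx=\PO(P\hat B^T+\hat AQ^T),\qquad q(x)=\PO(PQ^T).
\]
Then $|x^\circ|\le1$, and $Y_0:=Y-\PO(\hat A\hat B^T)=\mathcal Jx^\circ+q(x^\circ)+W$.

2) \textbf{Two estimates.} Summing by columns or by rows gives, for all $M,M'\in\R^{n\times r}$,
\begin{equation}\label{eq:prod}
\norm{\PO(MM'^T)}_F\le\min\Bigl\{\max_j\norm{E_jM}\,\norm{M'}_F,\ \max_i\norm{D_iM'}\,\norm{M}_F\Bigr\}.
\end{equation}
Therefore $\norm{q(x)-q(x')}_F\le\sqrt2\rho|x-x'|$ on $\mathcal B$.

If $\hat A^TP=0$, then $P\hat B^T$ is orthogonal to $\hat AQ^T$, so
\[
\norm{PB^{\circ T}+A^\circ Q^T}_F\ge(1-\omega)|x|-\tfrac{3\sqrt2}{200}|x|\ge0.9|x| .
\]
The matrix on the left lies in $\mathcal T$. The margin and \eqref{eq:prod} now give
\[
\norm{\mathcal Jx}_F\ge(0.9s-\sqrt2\rho)|x|\ge\tfrac s2|x|\qquad\text{whenever }\hat A^TP=0 .
\]

3) \textbf{Iteration.} Let $x_0=0$, and let $x_{t+1}$ minimize $\norm{\mathcal Jx+q(x_t)-Y_0}_F$ over $x\in\mathcal B$. Then $\mathcal Jx_{t+1}$ is the projection of $Y_0-q(x_t)$ onto the convex set $\mathcal J\mathcal B$, which contains $\mathcal Jx^\circ$. Projections are nonexpansive, so
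\[
\tfrac s2|x_{t+1}-x^\circ|\le\norm{q(x^\circ)-q(x_t)+W}_F\le\tfrac s4|x_t-x^\circ|+\norm{W}_F .
\]
Hence $|x_t-x^\circ|\le2^{-t}+4\norm{W}_F/s$. This is at most $2$, because $\norm{W}_F\le\eta_0\sqrt k\le s/300$.

Write $x_t=(P_t,Q_t)$ and put $X_t=(\hat A+P_t)(\hat B+Q_t)^T$. Since $\norm{A^\circ},\norm{B^\circ}\le1.01\sqrt\chi$, expanding around $A^\circ B^{\circ T}$ gives $\norm{X_t-\Xs}_F\le3\sqrt\chi\,|x_t-x^\circ|$.
\end{IEEEproof}

Lemmas~\ref{lem:coarse} and \ref{lem:refine} prove Corollary~\ref{cor:noise}. For Theorem~\ref{thm:main}, take the least integer $t>\log_2(6\sqrt\chi/s)$. Let $X_t=U_t\Sigma_tV_t^T$ be a compact SVD, and put $\Phi=U_tV_t^T$. Then $\norm{\Phi}\le1$ and $\norm{\Phi}_F^2\le r$. The singular values $\sigma_l$ of $\Xs$ are at least $1$, so
\[
\ip{\Xs}{UV^T-\Phi}=\sum_{l=1}^r\sigma_l\bigl(1-(U^T\Phi V)_{ll}\bigr)\ge r-\ip{UV^T}{\Phi}\ge\tfrac12\norm{UV^T-\Phi}_F^2 .
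\]
Also $\ip{X_t}{UV^T-\Phi}\le0$, because $\ip{X_t}{\Phi}=\norm{X_t}_*$. Subtracting and applying the Cauchy--Schwarz inequality gives
\[
\norm{UV^T-\Phi}_F\le2\norm{X_t-\Xs}_F<s .
\]
Lemma~\ref{lem:opt}(i) finishes the proof.

\section{Proof of Lemma~\ref{lem:coarse}}\label{app:coarse}

\subsection{Splitting the Prior}
Let $\Gamma_1,\dots,\Gamma_\ell$ be independent standard Gaussian matrices drawn by the algorithm, with average $\bar\Gamma$. The matrices $F+\tau\sqrt\ell\,(\Gamma_t-\bar\Gamma)$ are jointly Gaussian with mean $A$. Corresponding entries of the $t$-th and $t'$-th matrices have covariance
\[
\tau^2+\tau^2\ell\,(\mathbf 1_{t=t'}-1/\ell)=\ell\tau^2\,\mathbf 1_{t=t'} .
\]
So they are independent priors with noise level $\tau\sqrt\ell$. Apply this with $\ell=2$, and then apply it to one of the two results with $\ell=K$. We obtain independent copies $F_0,F_1,\dots,F_K$. The noise level is $\tau\sqrt2$ for $F_0$ and $\tau\sqrt{2K}$ for the others.

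Each copy $F'$ will be used once, and only through products $\Pi_jF'$ for at most $n$ orthogonal projections $\Pi_j$ of rank at most $r+1$. These projections are determined by the data and by the copies used earlier. Condition on those copies and apply Proposition~\ref{prop:gauss}(i). For each $j$, except with probability $n^{-30}$,
\begin{equation}\label{eq:good}
\norm{\Pi_j(F'-A)}\le\eta,\qquad\text{with $\eta_0$ in place of $\eta$ if }F'=F_0 .
\end{equation}
Since $r,\chi\le n$, we have $K+1\le n^{19}$. So \eqref{eq:good} holds throughout the run with probability at least $1-n^{-10}$. We assume this from now on, and the rest of the proof is deterministic.

\subsection{One Phase}
For an index set $\mathcal S$, let $M_{\mathcal S}$ be the matrix or vector $M$ with its rows outside $\mathcal S$ set to zero. The algorithm keeps a set $\cC$ of rejected columns, a matrix $\hat B$ and a number $m$. We call this state \emph{valid} if
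\begin{equation}\label{eq:valid}
\hat B_{\cC}=0,\qquad\norm{\hat b_j-b_j}\le\frac{4\eta\beta_j}{\sqrt g}\ \ (j\notin\cC),\qquad\sum_{j\in\cC}\beta_j^2\le m .
\end{equation}
The initial state $\cC=\{1,\dots,n\}$, $\hat B=0$, $m=k$ is valid. A phase has three steps, uses $L+1$ copies, and produces a valid state with $m$ halved.

1) \textbf{Regression of the rows.} Accept row $i$ if $\sigma_r(D_i\hat B)\ge\sqrt g/2$, and in that case put $\hat a_i=(D_i\hat B)^\dagger Y^Te_i$. Let $\cR$ be the set of rejected rows.

By \eqref{eq:sizes} and \eqref{eq:valid},
\begin{equation}\label{eq:DB}
\norm{D_i(\hat B-B_{\cC^c})}\le4\eta\sqrt k\le\sqrt g/4 .
\end{equation}
The matrix $(D_i\hat B)^\dagger$ annihilates vectors supported on $\cC$. So for an accepted row,
\[
\hat a_i-a_i=(D_i\hat B)^\dagger\bigl[W^Te_i-D_i(\hat B-B_{\cC^c})a_i\bigr],
\]
and therefore
\begin{equation}\label{eq:rowerr}
\norm{\hat a_i-a_i}\le10\eta\sqrt{k/g}\;\alpha_i\qquad(i\notin\cR).
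\end{equation}
By \eqref{eq:DB} and regularity, a rejected row has $\norm{D_iB_{\cC}}>\sqrt g/4$. Exchanging the order of summation and using \eqref{eq:sizes},
\begin{equation}\label{eq:massR}
\sum_{i\in\cR}\alpha_i^2\le\frac{16}g\sum_i\alpha_i^2\sum_{j\in\cC:(i,j)\in\Omega}\beta_j^2\le16km .
\end{equation}

2) \textbf{Calibration of the rejected rows.} Let $\Omega'=\Omega\cap(\cR\times\cC^c)$ and $Z_0=0$. For $t=0,\dots,L-1$, take an unused copy $F'\ne F_0$. For $j\in\cC$, let $\Pi_j$ project onto the span of $(Ye_j)_{\cR}$ and the columns of $E_jZ_t$. Let $Z_{t+1}$ be the nearest point to $Z_t$, in Frobenius norm, of the convex set
\[
\mathcal K_t=\Bigl\{Z=Z_{\cR}:\ \norm{\Pi_j(Z-F')}\le\eta\text{ for }j\in\cC,\ \
\norm{\mathcal P_{\Omega'}(Z\hat B^T-Y)}_F\le20k\eta\sqrt m\Bigr\}.
\]
If the set is empty, the algorithm stops. We show that this does not happen, and that $\Delta_t=Z_t-A_{\cR}$ satisfies
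\begin{equation}\label{eq:cal}
\norm{\Delta_L}_F^2\le\frac m{128k}.
\end{equation}

The range of $\Pi_j$ is supported on the observed rows of column $j$ that lie in $\cR$. Hence $\Pi_jE_j=\Pi_j$ and $\Pi_jA_{\cR}=\Pi_jA$, and $A_{\cR}$ satisfies the first group of constraints by \eqref{eq:good}. By \eqref{eq:W}, \eqref{eq:DB} and \eqref{eq:massR}, its residual in the last constraint is at most $(4\eta\sqrt k+\eta)\cdot4\sqrt{km}\le20k\eta\sqrt m$. Thus $A_{\cR}\in\mathcal K_t$, and the projection inequality gives
\begin{equation}\label{eq:pyth}
\norm{\Delta_{t+1}}_F^2\le\norm{\Delta_t}_F^2-\norm{\Delta_t-\Delta_{t+1}}_F^2 .
\end{equation}
In particular, $\norm{\Delta_t}_F\le\norm{A_{\cR}}_F\le4\sqrt{km}$ for all $t$.

We next bound the step length from below. Let $u_j=E_j\Delta_tb_j$ and $u_j'=E_j\Delta_{t+1}b_j$. These are the columns of $\PO(\Delta_tB^T)$ and $\PO(\Delta_{t+1}B^T)$.

For $j\in\cC$ we have
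\[
u_j=E_jZ_tb_j-(Ye_j)_{\cR}+(We_j)_{\cR},
\]
so $\norm{u_j-\Pi_ju_j}\le\eta\beta_j$. Both $Z_{t+1}$ and $A_{\cR}$ lie in $\mathcal K_t$, so $\norm{\Pi_ju_j'}\le2\eta\beta_j$. Together these give
\[
\norm{u_j}\le\norm{u_j-u_j'}+3\eta\beta_j\qquad(j\in\cC).
\]
For $j\notin\cC$ we use $\norm{u_j}\le\norm{u_j-u_j'}+\norm{u_j'}$. By the last constraint of $\mathcal K_t$ and by \eqref{eq:DB},
\[
\Bigl(\sum_{j\notin\cC}\norm{u_j'}^2\Bigr)^{1/2}
\le\norm{\mathcal P_{\Omega'}(\Delta_{t+1}\hat B^T)}_F+4\eta\sqrt k\,\norm{\Delta_{t+1}}_F\le(40+16)k\eta\sqrt m .
\]
The triangle inequality in $\ell_2$ over all $j$ now yields
\[
\norm{\PO(\Delta_tB^T)}_F\le\norm{\PO((\Delta_t-\Delta_{t+1})B^T)}_F+60k\eta\sqrt m .
\]
Regularity, applied row by row, gives $\sqrt g\norm{M}_F\le\norm{\PO(MB^T)}_F\le\sqrt{\chi g}\norm{M}_F$ for every $M$. With \eqref{eq:eta} we obtain
\[
\norm{\Delta_t}_F\le\sqrt\chi\,\norm{\Delta_t-\Delta_{t+1}}_F+0.03\sqrt{m/k}.
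\]
As long as $\norm{\Delta_t}_F^2>m/(128k)$, the last term is at most $\frac12\norm{\Delta_t}_F$, and \eqref{eq:pyth} gives
\[
\norm{\Delta_{t+1}}_F^2\le\Bigl(1-\frac1{4\chi}\Bigr)\norm{\Delta_t}_F^2 .
\]
The errors never increase, and $16km\,e^{-L/(4\chi)}\le m/(128k)$. This proves \eqref{eq:cal}.

Let $\hat A$ consist of the rows $\hat a_i$ for $i\notin\cR$ and the rows of $Z_L$ for $i\in\cR$. By \eqref{eq:sizes} and \eqref{eq:rowerr},
\begin{equation}\label{eq:instr}
\norm{E_j(\hat A-A)}\le10k\eta+\norm{E_j\Delta_L}_F\le\sqrt g/8+\norm{E_j\Delta_L}_F .
\end{equation}

3) \textbf{Regression of the columns, with $\hat A$ as instrument.} Take an unused copy $F'$. For every $j$, let $\Pi_j$ project onto the column space of $E_j\hat A$, and put $M_j=\Pi_jF'$. Accept column $j$ if $\sigma_r(M_j)\ge\sqrt g/2$, and in that case put $\hat b_j=M_j^\dagger\Pi_jYe_j$. The other columns form the new set $\cC'$ and receive $\hat b_j=0$.

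For an accepted column,
\[
\hat b_j-b_j=M_j^\dagger\Pi_j\bigl[We_j-(F'-A)b_j\bigr],
\]
which has norm at most $4\eta\beta_j/\sqrt g$. This bound does not involve the error of $\hat A$, so errors do not accumulate from phase to phase.

Since $\Pi_jA=E_jA-(I-\Pi_j)E_j(A-\hat A)$, we have
\[
\sigma_r(M_j)\ge\sqrt g-\norm{E_j(\hat A-A)}-\eta .
\]
By \eqref{eq:instr} and $\eta\le\sqrt g/4$, a rejected column must therefore have $\norm{E_j\Delta_L}_F>\sqrt g/8$. By \eqref{eq:sizes} and \eqref{eq:cal},
\[
\sum_{j\in\cC'}\beta_j^2\le\frac{64}g\sum_j\beta_j^2\norm{E_j\Delta_L}_F^2\le64k\norm{\Delta_L}_F^2\le\frac m2 .
\]
The new state is thus valid with $m/2$ in place of $m$.

\subsection{The Last Phase}
Run $J$ phases, and reserve $F_0$ for Step 3 of the last one. In that phase $m=2^{1-J}k\le2kg$, so \eqref{eq:cal} gives $\norm{\Delta_L}_F\le\sqrt g/8$. No column is rejected. Because the copy used is $F_0$, we get $\norm{\hat b_j-b_j}\le4\eta_0\beta_j/\sqrt g$ for all $j$.

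Perform Step 1 once more, now with $\cC=\emptyset$ and with $\eta_0$ in place of $\eta$. No row is rejected, and \eqref{eq:rowerr} becomes $\norm{\hat a_i-a_i}\le\varepsilon\alpha_i$. This proves \eqref{eq:coarse}.

\section{Proof of Theorem~\ref{thm:lower}}

A \emph{system} consists of unknowns $\xi_1,\dots,\xi_N\in\{\pm1\}$ and equations
\[
\sum_{l=1}^{\ell}w_l\,\xi_{v_l}=w_0,\qquad1\le\ell\le5,\quad w_1,\dots,w_\ell\in\{\pm1,\pm2\},\quad w_0\in\mathbb Z,
\]
in which each unknown occurs at most three times. We encode a system as a partial matrix whose completions correspond to its solutions. We describe each row and column by its intended factor in $\R^6$.

\subsection{Construction}
Take a graph on the \emph{sites} $1,\dots,N$ with bounded degree and with Laplacian spectral gap at least an absolute constant. Such graphs can be built in polynomial time for every $N$ \cite{Alo}. Let $\mathcal S=\{-2,\dots,2\}^6$.

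\emph{Frame.} For each site $p$ and each $x\in\mathcal S$, create a row and a column labeled $(p,x)$, with factor $x$. Reveal the value $\ip{x}{x'}$ at row $(p,x)$ and column $(q,x')$ whenever $p$ and $q$ are equal or adjacent.

To \emph{pin} another row at site $p$ by an equation $\ip{a}{x}=y$, with $x\in\mathcal S$, means to reveal the value $y$ in the frame column $(p,x)$. Columns are pinned in the same way.

\emph{Unknowns.} At site $v$ create two rows and two columns,
\begin{align*}
a_v&=(t,t,t,t,t,1),& b_v&=(1+z,-z,0,0,0,-z),\\
a_v'&=(t',0,0,0,0,1),& b_v'&=(1,0,0,0,0,-z').
\end{align*}
Pin each to the displayed line by five equations. Reveal their four common entries with the values
\begin{equation}\label{eq:gadget}
\begin{aligned}
\ip{a_v}{b_v}&=t-z=0,&\qquad\ip{a_v}{b_v'}&=t-z'=0,\\
\ip{a_v'}{b_v'}&=t'-z'=0,&\qquad\ip{a_v'}{b_v}&=t'+t'z-z=\delta^2 .
\end{aligned}
\end{equation}
These hold exactly when $t=t'=z=z'=\delta\xi_v$ for some $\xi_v\in\{\pm1\}$.

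\emph{Equations.} Place each equation at the site of its first unknown. Create a row $(x_1,\dots,x_6)$ pinned by
\[
x_6=1,\qquad x_l=0\ \ (\ell<l\le5),\qquad\sum_{l\le\ell}w_lx_l=\delta w_0 .
\]
For each $l\le\ell$, create a \emph{link} column pinned to the line $e_l-z_le_6$. Reveal the value $0$ where it meets this row and where it meets $a_{v_l}$. This forces $x_l=z_l=\delta\xi_{v_l}$.

Finally, add rows and columns with all six coordinates pinned to $e_1$, until every site has exactly $K_0$ rows and $K_0$ columns. Call the result the \emph{base instance}. Its pattern and revealed values are computed without solving the system.

Consider a completion of rank at most $6$, factored through $\R^6$. At site $1$, the rows and columns labeled $e_1,\dots,e_6$ meet in an identity block. After a change of basis, the factors of these rows equal their labels. By connectivity, all frame factors then equal their labels. The remaining revealed entries show that the completions of rank at most $6$ correspond bijectively to the solutions of the system. The solution can be read from a completion, since the entry of $a_v$ in column $(v,e_1)$ is $\delta\xi_v$.

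\subsection{Regularity and Margin}
Fix a solution, and let $A_0,B_0$ be the corresponding factors of the base instance. All factor vectors have bounded norm, and all rows and columns have a bounded number of observations. Because of the frame,
\[
NI\preceq A_0^TA_0\preceq CNI,\qquad NI\preceq B_0^TB_0\preceq CNI .
\]

1) \textbf{Local conditioning.} For every row or column, the factors of its observed neighbors have smallest singular value at least $c$. There are three cases.
\begin{itemize}
\item Frame and padding vectors have $e_1,\dots,e_6$ as neighbors.
\item For a vector pinned to a line, the five pins control the orthogonal complement of the direction of the line. One further neighbor has inner product $\pm1$ with that direction. This neighbor is $b_v'$ for $a_v$ and $a_v'$, it is $a_v$ for $b_v$ and $b_v'$, and it is $a_{v_l}$ for a link column.
\item An equation row has the neighbors $e_l$ for $l>\ell$ and $e_l-z_le_6$ for $l\le\ell$, where $|z_l|\le1$.
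\end{itemize}

2) \textbf{Margin of the base instance.} Let $Z=\dot AB_0^T+A_0\dot B^T$ and $\zeta=\norm{\PO(Z)}_F$. Let $\dot A_p,\dot B_p$ be the $6\times6$ blocks belonging to the labels $e_1,\dots,e_6$ at site $p$. Replacing $(\dot A,\dot B)$ by $(\dot A-A_0M,\dot B+B_0M^T)$ does not change $Z$, so we may assume $\sum_p\dot A_p=0$.

The blocks $\dot A_p+\dot B_q^T$ and $\dot A_q+\dot B_q^T$ of $Z$ are observed for adjacent $p,q$. Hence $\sum_{p\sim q}\norm{\dot A_p-\dot A_q}_F^2\le C\zeta^2$. The spectral gap gives $\sum_p\norm{\dot A_p}_F^2\le C\zeta^2$, and then $\sum_p\norm{\dot B_p}_F^2\le C\zeta^2$.

We propagate this bound through the identity $Z_{ij}=\ip{\dot a_i}{b_j}+\ip{a_i}{\dot b_j}$. At each stage, every entry and every perturbation is used a bounded number of times. The entries against $e_1,\dots,e_6$ show that all frame and padding perturbations have total squared norm at most $C\zeta^2$. The pins give the same bound for the components orthogonal to the lines.

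Let $\dot t,\dot t',\dot z,\dot z'$ be the coefficients along the four lines at site $v$. Up to errors whose squares sum to at most $C\zeta^2$ over all sites, the entries of $Z$ at the positions in \eqref{eq:gadget} are
\[
\dot t-\dot z,\qquad\dot t-\dot z',\qquad\dot t'-\dot z',\qquad(\dot t'-\dot z)+\delta\xi_v(\dot t'+\dot z).
\]
The first three control all differences of the coefficients. The fourth then controls $\delta(\dot t'+\dot z)$. So the squares of these coefficients sum to at most $C\zeta^2/\delta^2$.

The neighbors listed in 1) extend this bound first to the link columns and then to the equation rows. Thus
\[
\norm{\dot A}_F+\norm{\dot B}_F\le C\zeta/\delta,\qquad\norm{Z}_F\le C\sqrt N\,\zeta/\delta .
\]
The base instance therefore has margin at least $c\delta/\sqrt N$.

3) \textbf{Replication.} Repeat each row and each column $h$ times, and observe an entry whenever its original is observed. Divide both factors by $\sqrt{Nh}$, and call them $A,B$. Now $n=K_0Nh$. By 1), the instance is $(c_1/N,\chi_0)$-regular with $d\le\chi_0h$, for small $c_1$ and large $\chi_0$. It also has $\mu\le\chi_0$, because $\norm{U^Te_i}^2\le\norm{a_i}^2\le C/n$, and likewise for $V$.

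Replication creates no new completions. Indeed, one copy of each row and column forms a scaled completion of the base instance, and by 1) it determines the factors of all the other copies.

For the margin, split $\dot A$ and $\dot B$ into their averages over each group of copies and the remainders $\dot A',\dot B'$. This writes a tangent vector as $\bar Z+\dot A'B^T+A\dot B'^T$, and the three terms are orthogonal on every $h\times h$ block. By 2), $\PO$ keeps at least a fraction $c\delta^2/N$ of the squared norm of $\bar Z$. By regularity, it keeps at least a fraction $c/N$ for each of the other two terms. So the margin is at least $c_1\delta/\sqrt N$ if $c_1$ is small, and the instance lies in $\mathcal I$.

\subsection{Proof of Part (a)}
Let $P_0,P_1$ be Gaussian laws with covariance $\tau^2I$ whose means are at distance $D$. The Cauchy--Schwarz inequality gives, for every event $\mathcal E$,
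\begin{equation}\label{eq:cs}
P_1(\mathcal E)^2\le P_0(\mathcal E)\,\mathbb E_0(dP_1/dP_0)^2=P_0(\mathcal E)\,e^{D^2/\tau^2}.
\end{equation}
Taking a half-line for $\mathcal E$ shows that $\Pr(N(0,1)>x)\ge\frac14e^{-x^2}$.

Use the system with no equations, and choose $\xi$ uniformly at random. The observed entries do not depend on $\xi$. Each $\xi_v$ affects its own group of rows of the two priors. The two possible means of that group are at distance $2\sqrt{10}\,\delta/\sqrt N$.

The optimal estimator therefore decides each $\xi_v$ separately. Its errors are independent, each with probability $\Pr(N(0,1)>x)$, where
\[
x^2=\frac{10\delta^2}{\tau^2N}\le\frac12\log N .
\]
It recovers all of $\xi$ with probability at most $(1-\frac1{4\sqrt N})^N\le e^{-\sqrt N/4}$. Since $\Xs$ determines $\xi$, part (a) follows.

\subsection{Proof of Part (b)}
Take a uniquely satisfiable 3-CNF formula with $M$ clauses, and repeat literals so that each clause has three. Give each occurrence of a variable its own unknown in $\{\pm1\}$, and join consecutive occurrences by equations $\xi-\xi'=0$. Replace a clause with literals $l_1,l_2,l_3\in\{\pm1\}$ by
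\[
l_1+l_2+l_3=2+\xi'+2\xi'',
\]
with two new unknowns. The right side takes each of the values $-1,1,3,5$ once. We obtain a system with $N\le5M$ unknowns and exactly one solution. Its instance lies in $\mathcal I$ and has only one completion of rank at most $6$.

Let $P_1$ be the law of the two priors. Let $P_0$ be the law obtained by setting all the parameters $t,t',z,z',z_l$ and $x_1,\dots,x_5$ to zero in the means. We can sample from $P_0$ without knowing the solution. The two means differ in $O(Nh)$ coordinates, by $\delta/\sqrt{Nh}$ in each. Hence
\[
D^2/\tau^2\le C\delta^2/\tau^2\le\epsilon N,\qquad\epsilon=C/(c_1C_2)^2 .
\]

Suppose that an algorithm as in part (b) exists. By \eqref{eq:cs}, it succeeds with probability at least $\frac14e^{-\epsilon N}$ when its priors are drawn from $P_0$. Rounded Gaussian samples can be generated in polynomial time with total variation error much smaller than this.

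Run the algorithm $O(e^{\epsilon N})$ times on independent samples from $P_0$, and check each proposed assignment against the formula. This finds the solution with probability at least $1/2$ in time $2^{c_2N}e^{\epsilon N}N^{O(1)}$. For small $c_2$ and large $C_2$, this contradicts Proposition~\ref{prop:eth}.

\section{Proofs for Section~\ref{sec:case}}

\subsection{Proof of Corollary~\ref{cor:mnar}}
On $\mathcal T$, the operator $\PT\PO\PT$ is a sum of independent positive semidefinite terms, each of norm at most $\norm{\PT(e_ie_j^T)}_F^2\le2\mu r/n$. Its expectation has spectrum in $[p\gamma,p]$. By Proposition~\ref{prop:chernoff}, with probability at least $1-n^{-10}$,
\[
\tfrac12p\gamma\norm{Z}_F^2\le\norm{\PO(Z)}_F^2\le2p\norm{Z}_F^2\qquad\text{for all }Z\in\mathcal T .
\]
Put $B=X^{\star T}A$, and apply this to $Axe_j^T$ and $e_ix^TB^T$. The instance is regular with $g=p\gamma/2$ and $\chi=4\kappa^2/\gamma\le n$, and its margin is at least $s=\sqrt g$. The assumed bound on $p$ implies \eqref{eq:tau}. Now apply Theorem~\ref{thm:main} conditionally on $\Omega$.

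\subsection{Proof of Theorem~\ref{thm:oneshot}}
By \eqref{eq:sd}, $\tau\sqrt n\le c$. By Proposition~\ref{prop:gauss}(i), $\norm{G},\norm{G'}\le7\sqrt n$, except with probability $2n^{-12}$. On this event, for small $c$,
\[
\norm{H}\le2,\qquad\norm{\PN(FH^T)}=\tau^2\norm{\PN(GG'^T)}\le\tfrac14 .
\]

Let $\mathcal M=\PO(\PT\PO\PT)^{-1}\PT$, where the inverse is taken on $\mathcal T$. The values of $\mathcal M$ are supported on $\Omega$, and $\PT\mathcal M=\PT$. Its operator norm with respect to the Frobenius norm is at most $1/s$. Define
\[
\Lambda=\mathcal M(UV^T-FH^T)=-\tau\mathcal M(GH^T)-\tau\mathcal M(UG'^T).
\]
Then $\PT(\Lambda+FH^T)=UV^T$.

Condition on any $G'$ with $\norm{H}\le2$. The first term of $\Lambda$ is then a centered Gaussian vector in $\R^\Omega$ with covariance at most $(2\tau/s)^2I$. This is the covariance of $(2\tau/s)\PO(\Gamma)$ for a standard Gaussian matrix $\Gamma$. By Proposition~\ref{prop:gauss}(ii) and (iii), the first term has spectral norm at most $2C\tau\sqrt{d+\log n}/s$, except with probability $n^{-12}$. The same argument applies to the second term, without conditioning.

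For small $c$ we get $\norm{\Lambda}\le\frac14$, and hence $\norm{\PN(\Lambda+FH^T)}\le\frac12$. The total failure probability is at most $4n^{-12}\le n^{-10}$. Lemma~\ref{lem:opt}(ii), which does not use regularity, completes the proof.

\end{document}
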